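# Long-horizon suboptimality of nominal model predictive control in cyclic operation: fourth order is guaranteed exactly for Diophantine rotation numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth, regular, unconstrained problems with a fixed horizon, nominal model predictive control (MPC) loses $O(\sigma^4)$ at noise level $\sigma$. We ask whether the loss per time step keeps this order on arbitrarily long horizons. We consider smooth problems whose terminal cost solves the stationary nominal Bellman equation, and whose nominal closed loop contracts to a cycle and advances along it by a fixed fraction $\alpha$ per step. Fourth order holds for all such problems if and only if $\alpha$ is Diophantine. For every other $\alpha$ we construct a problem, with a convex quadratic program as its nominal problem, for which no order above two holds. For continuous families parametrized by $\alpha$, with an actuated phase, we compute the limiting loss profile around every rational. The long-run loss integrated over $\alpha$ is $(K+o(1))\sigma^3$, where $K$ is an explicit sum over the rationals. A single analytic plant exhibits the orders two, three and four.

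**Index terms.** Predictive control for nonlinear systems, stochastic optimal control, small divisors.

## I. Introduction

Nominal model predictive control (MPC) plans as if no disturbance will occur and corrects for disturbances by planning again. It is a form of certainty-equivalent control (CEC). Its suboptimality is the expected cost it incurs in excess of the best feedback policy for the stochastic system.

Messerer, Baumgärtner, Lucia and Diehl [1] proved that this excess is $O(\sigma^4)$ in the noise level $\sigma$. They assume smooth data, no constraints, and unique nondegenerate minimizers in the dynamic programming recursion. Related results are due to Fleming [2] in continuous time and to Mohamed et al. [3]. The constant in [1] depends on the horizon $N$. For a controller that runs indefinitely, one would like the stronger bound $CN\sigma^4$ with $C$ independent of $N$.

Work on long-run performance includes the near-optimality of expected-value models close to a steady state [4] and performance estimates for stochastic economic MPC [5]. Optimal periodic operation has been studied without noise [6]. Cyclic operation is a critical case for the fourth-order law, because the closed loop neither amplifies nor forgets a shift of its phase. A small change of input can therefore affect the cost of all future noise.

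Our tools come from dynamical systems. The Fourier treatment of small divisors and the phenomenon of phase locking are classical [7], as is the use of lacunary series for counterexamples at Liouville frequencies. A Diophantine–Liouville alternative also governs the persistence of invariant circles [8]. Lemma 3 below adapts the one-dimensional effective Hamiltonian of Lions, Papanicolaou and Varadhan [9]. Small-noise limits of optimal values and measures in Lagrangian problems are studied in [10], [11], and arithmetic rates in homogenization in [12]. To our knowledge, the effect of arithmetic on the loss of a certainty-equivalent controller has not been determined before.

### A. Contribution and outline

We consider smooth problems whose terminal cost solves the stationary nominal Bellman equation and whose nominal closed loop contracts to a rigid rotation by $\alpha$ (Assumptions 1–3). We prove the following.

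1. Uniformly in the horizon, the loss per step is $O(\sigma^4)$ for Diophantine $\alpha$, $o(\sigma^2)$ for irrational $\alpha$, and $O(\sigma^2)$ always (Theorem 1 and Corollary 1).
2. In a continuous family with an actuated phase (Assumption 4), the long-run loss concentrates in windows of width of order $\sigma$ around the rationals. Its integral over $\alpha$ is $(K+o(1))\sigma^3$. We determine $K$ and when it is positive (Theorem 2).
3. For every non-Diophantine $\alpha$ there is a problem with no order above two (Theorem 3). If the noise has a $C^1$ density, this problem satisfies the assumptions of [1] uniformly in the horizon (Lemma 5).

Section II sets up the problem. Section III proves the general results, Section IV treats an example and derives the converse, and Section V concludes.

### B. Notation and preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=\exp(2\pi i t)$. We write $\|t\|$ for the distance from $t\in\mathbb R$ to the nearest integer and $|\cdot|$ for the Euclidean norm. For a function $F$ on $\mathbb T$, let $\hat F_m$ be its Fourier coefficients and put

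$$\bar F=\int F=\int_0^1F(\theta)\,d\theta,\qquad F_q(\theta)=\frac1q\sum_{j=0}^{q-1}F(\theta+j/q).$$

Fractions $p/q$ are in lowest terms. A number $\alpha$ is *Diophantine* if $\|q\alpha\|\ge c_0q^{-\tau}$ for some $c_0,\tau>0$ and all integers $q\ge1$. Almost every number is Diophantine. Every other number is rational or *Liouville*. The latter means that, for each $\tau$, infinitely many $q$ satisfy $0<\|q\alpha\|\le q^{-\tau}$.

## II. Stochastic optimal control in cyclic operation

### A. The stochastic problem

Consider

$$x^+=f(x,u,\sigma w),\qquad x=(\theta,z)\in\mathbb T\times\mathbb R^{n_z},\quad u\in\mathbb R^{n_u},\quad 0<\sigma\le1 .$$

We call $\theta$ the phase. A policy is a sequence of bounded measurable functions $u_k(w_0,\dots,w_{k-1})$. Its cost is

$$\mathbb E\Big\{\sum_{k=0}^{N-1}L(x_k,u_k)+E(x_N)\Big\}.\tag{1}$$

The infimum over policies is denoted by $V^\star_{\sigma,N}(x_0)$.

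**Assumption 1 (Noise).** The $w_k$ are independent and identically distributed, with zero mean, identity covariance and compact support.

**Assumption 2 (Smoothness).** The functions $f,L,E$ are $C^\infty$. For $w$ in a ball around the origin containing the noise support, each derivative of $f$ of order at least one is bounded. Each derivative of $L$ and $E$ of order at least two is bounded, and $|\nabla E(x)|\le C(1+|z|)$.

### B. Nominal MPC on a cycle

**Assumption 3 (Cyclic operation).** There are constants $\ell,\alpha\in\mathbb R$, $c>0$, $\rho\in(0,1)$ and a smooth feedback $\pi$, each of whose derivatives of positive order is bounded, with the following properties. The function

$$A(x,u):=L(x,u)+E(f(x,u,0))-E(x)-\ell$$

satisfies $A(x,\pi(x))=0$ and $A(x,u)\ge c|u-\pi(x)|^2$. The nominal closed loop has the form

$$\Phi(x):=f(x,\pi(x),0)=(\theta+\alpha,\ h(\theta,z)),\qquad |h(\theta,z)|\le\rho|z| .$$

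We call $\alpha$ the *rotation number*. The nominal objective equals $\sum_kA(x_k,u_k)$ plus a term independent of the inputs. Hence nominal MPC applies $\pi$ at every step, for every horizon.

**Remark 1.** Assumption 3 arises naturally when the nominal problem is invariant under shifts of an angle $\varphi$, while the noise gain may depend on $\varphi$. For instance, take the nominal model

$$\varphi^+=\varphi+\alpha+c_1^\top z+c_2^\top u,\qquad z^+=Mz+Bu,$$

with $(M,B)$ stabilizable, a positive definite quadratic cost in $(z,u)$, and the Riccati terminal cost. Let $u=Dz$ be the optimal feedback. Then Assumption 3 holds for every $\alpha$, with $z$ measured in the Riccati norm and

$$\theta=\varphi+(c_1^\top+c_2^\top D)(\mathrm{Id}-M-BD)^{-1}z .$$

Without such a symmetry the assumption can fail, since the nominal solution may itself lock onto an isolated periodic orbit.

### C. Suboptimality per step

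Let $V^{\rm cec}_{\sigma,N}$ be the cost of $\pi$. Fix $R\ge1$ and an initial state with $|z_0|\le R$. Define

$$\Delta V_{\sigma,N}=V^{\rm cec}_{\sigma,N}(x_0)-V^\star_{\sigma,N}(x_0),\qquad \Delta_\sigma=\limsup_{N\to\infty}\frac{\Delta V_{\sigma,N}}N .$$

Write $\delta=u-\pi(x)$. The phase of $f(x,u,0)$ is $\theta+\alpha+d(x,u)$, where $d$ is smooth, real-valued and zero at $\delta=0$. The assumptions give

$$|d|\le C|\delta|,\qquad |z^+|\le\rho|z|+C|\delta|+C\sigma .\tag{2}$$

The expected cost of one disturbance, divided by $\sigma^2$, is

$$G_\sigma(x,u):=\frac{\mathbb E\,E(f(x,u,\sigma w))-E(f(x,u,0))}{\sigma^2}
=\mathbb E\int_0^1(1-t)\,w^\top\nabla_w^2(E\circ f)(x,u,t\sigma w)\,w\,dt .$$

The second expression uses the zero mean of $w$ and also defines $G_0$. It shows that $G_\sigma$ and each of its derivatives in $(x,u,\sigma)$ are $O(1+|z|+|\delta|)$.

For a given policy, put $\langle F\rangle=\frac1N\mathbb E\sum_{k<N}F(x_k,u_k)$. By telescoping, (1) equals $E(x_0)+N\ell+NJ$, where

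$$J:=\langle A+\sigma^2G_\sigma\rangle .\qquad\text{Thus}\qquad \frac{\Delta V_{\sigma,N}}N=J^{\rm cec}-\inf J .\tag{3}$$

## III. Analysis of suboptimality

### A. A bound for all horizons

We first bound how much a change of state can affect the accumulated noise cost. Fix $\nu\ge2$ and let

$$S=S_\nu(\alpha,\sigma):=\sum_{q\ge1}\frac{q^{-\nu}}{\|q\alpha\|^2+\sigma^2},\qquad\text{so that}\quad \frac45\le S\le\frac2{\sigma^2}.$$

In this subsection, constants depend only on $\nu$, $R$ and the bounds in Assumptions 1–3. They do not depend on $\alpha$, $\sigma$ or $N$.

Put $\gamma(x)=G_\sigma(x,\pi(x))$, and let $\hat\gamma_m$ be the Fourier coefficients of $\gamma(\cdot,0)$. We remove the nearly resonant modes and sum the rest along the nominal trajectory:

$$r(\theta)=\sum_{m\ne0,\ \|m\alpha\|<\sigma}\hat\gamma_m\mathrm e(m\theta),\qquad W_n=\sum_{j=0}^{n-1}(\gamma-\hat\gamma_0-r)\circ\Phi^j .$$

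**Lemma 1.** *Let Assumptions 1–3 hold. Then $|r|\le C\sigma^2S$. For every $n$, the $C^2$ norm of $W_n$ on $\{|z|\le R+2\}$ is at most $C\sqrt S$.*

*Proof.* The coefficients $\hat\gamma_m$ decay faster than every power, uniformly in $\sigma$. For modes occurring in $r$ we have $1\le2\sigma^2/(\|m\alpha\|^2+\sigma^2)$, which proves the first claim.

Write $\Phi^j(x)=(\theta_j,z_j)$ with $\theta_j=\theta+j\alpha$. Split each summand of $W_n$ into

$$\big[\gamma(\theta_j,0)-\hat\gamma_0-r(\theta_j)\big]+\big[\gamma(\theta_j,z_j)-\gamma(\theta_j,0)\big].$$

The first bracket contains only modes with $\|m\alpha\|\ge\sigma$. For these,

$$\Big|\sum_{j<n}\mathrm e(jm\alpha)\Big|\le\frac1{2\|m\alpha\|}\le(\|m\alpha\|^2+\sigma^2)^{-1/2}\le|m|^{\nu/2}\sqrt S .$$

So the sum of the first brackets has $C^2$ norm at most $C\sqrt S\sum_m|m|^{2+\nu/2}|\hat\gamma_m|\le C'\sqrt S$.

For the second bracket, note that $|z_j|\le C\rho^j$. Since $h(\theta,0)=0$, the pure $\theta$-derivatives of $h$ are $O(|z|)$. Also $|\partial_zh|\le\rho+C|z|$. The derivatives of $z_j$ with respect to $x$ therefore satisfy

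$$|\nabla z_{j+1}|\le(\rho+C\rho^j)|\nabla z_j|+C\rho^j,$$

$$|\nabla^2z_{j+1}|\le(\rho+C\rho^j)|\nabla^2z_j|+C\big(\rho^j+|\nabla z_j|+|\nabla z_j|^2\big).$$

Hence $z_j\to0$ geometrically in $C^2$. So does the second bracket, which equals $\int_0^1\nabla_z\gamma(\theta_j,tz_j)^\top z_j\,dt$. Its sum over $j$ is bounded in $C^2$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $\nu\ge2$. There are $C,\bar\sigma>0$ such that, for all $N\ge1$ and $\sigma\le\bar\sigma$,*

$$\Delta V_{\sigma,N}\le C\,N\,\sigma^4\sum_{q\ge1}\frac{q^{-\nu}}{\|q\alpha\|^2+\sigma^2}.$$

*Proof.* Let $U_n=\chi(z)W_n$, where $\chi$ is a smooth cutoff equal to $1$ for $|z|\le R+1$ and to $0$ for $|z|\ge R+2$. By Lemma 1, $\|U_n\|_{C^2}\le C\sqrt S$ globally. With $y=\max(|z|-R,0)$,

$$\gamma-\hat\gamma_0-r=U_{n+1}-U_n\circ\Phi+O(\sqrt S\,y^2).$$

Indeed, the error vanishes for $y\le1$, and for $y>1$ all terms are $O(\sqrt S+|z|)$. The derivative bounds and the zero mean of $w$ also give

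$$\mathbb E_w\,U_n(x^+)=U_n(\Phi(x))+O\big(\sqrt S(|\delta|+\sigma^2)\big),\qquad G_\sigma(x,u)=\gamma(x)+O\big(|\delta|(1+y+|\delta|)\big).$$

Together with the bound on $r$, these yield

$$G_\sigma(x,u)=\hat\gamma_0+U_{n+1}(x)-\mathbb E_w\,U_n(x^+)+O\big(\sigma^2S+\sqrt S(|\delta|+|\delta|^2+y^2)\big).\tag{4}$$

For small $\sigma$, (2) implies $y^+\le\rho y+C|\delta|$. Since $y_0=0$, every policy satisfies $\langle y^2\rangle\le C\langle|\delta|^2\rangle$.

Apply (4) at time $k$ with $n=N-1-k$ and sum, using $U_0=0$. The number $J_0=\sigma^2(\hat\gamma_0+U_N(x_0)/N)$ does not depend on the policy, and

$$|J-J_0-\langle A\rangle|\le C\sigma^4S+C\sigma^2\sqrt S\,\langle|\delta|+|\delta|^2\rangle .$$

Since $\sigma^2\sqrt S\le2\sigma$, Young's inequality bounds the right side by $C'\sigma^4S+c\langle|\delta|^2\rangle$ for small $\sigma$. As $A\ge c|\delta|^2$, every policy has $J\ge J_0-C'\sigma^4S$. Nominal MPC has $\delta=0$ and $A=0$, so $J^{\rm cec}\le J_0+C\sigma^4S$. The claim follows from (3). ∎

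**Corollary 1.** *Under Assumptions 1–3, $\sup_N\Delta V_{\sigma,N}/N$ is $O(\sigma^2)$ for every $\alpha$, $o(\sigma^2)$ for irrational $\alpha$, and $O(\sigma^4)$ for Diophantine $\alpha$.*

*Proof.* We always have $\sigma^2S\le2$. For irrational $\alpha$, dominated convergence gives $\sigma^2S\to0$. For Diophantine $\alpha$, the choice $\nu=2\tau+2$ makes $S$ bounded. ∎

### B. Resonances and the mean suboptimality

The bound in Theorem 1 has a peak of height of order $\sigma^2$ and width of order $\sigma$ at each rational. We now compute the actual loss in these windows.

On the cycle, that is, at $x=(\theta,0)$ and $u=\pi(x)$, define

$$g(\theta)=G_0,\qquad H(\theta)=\tfrac12\nabla_u^2A,\qquad b(\theta)=\nabla_ud,\qquad\kappa=b^\top H^{-1}b .$$

To leading order, noise at phase $\theta$ costs $\sigma^2g(\theta)$, and a phase shift of size $t$ costs $t^2/\kappa(\theta)$.

**Assumption 4 (Family with actuated phase).** Let $I$ be a bounded open interval with irrational endpoints. For each $\alpha\in I$ a problem with rotation number $\alpha$ is given. These problems satisfy Assumptions 1–3 with common bounds and a common noise law. The functions $f,L,E,\pi$ and their derivatives are jointly continuous in $\alpha$ and their arguments, and $b$ never vanishes.

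Fix $p/q\in I$ and $a\in\mathbb R$, and consider the problem with

$$\alpha=p/q+\sigma a .\tag{5}$$

The functions $g,H,b,\kappa$ will refer to the problem at $p/q$. For the rest of the paper, estimates of $J$ and of averages are taken as $\sigma\to0$, uniformly in $N\ge\sigma^{-3}$. Their constants may depend on $p/q$, $a$ and fixed test functions.

Call a family of policies *moderate* if $\langle|\delta|^2\rangle=O(\sigma^2)$. By (2), every policy satisfies $\langle|z|^2\rangle\le C(\langle|\delta|^2\rangle+\sigma^2)$. Hence

$$J\ge c\langle|\delta|^2\rangle-C\sigma^2(1+\langle|\delta|^2\rangle),\qquad J^{\rm cec}\le C\sigma^2 .$$

All policies with $J\le J^{\rm cec}$ are therefore moderate with a common constant, and it suffices to minimize over these.

For any policy and any $\psi\in C^2(\mathbb T)$, telescoping $\psi(\theta_k)$ and expanding in the noise gives

$$\big|\langle\psi(\theta+\alpha+d)-\psi(\theta)\rangle\big|\le C\sigma^2\|\psi\|_{C^2}.\tag{6}$$

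Here $C$ depends only on the bounds in the assumptions.

**Lemma 2.** *Let Assumption 4 and (5) hold. Let $F$ and $P$ be continuous on $\mathbb T$, where $P$ is $1/q$-periodic with $\bar P=0$. Then moderate policies satisfy*

$$\langle F-F_q\rangle\to0,\qquad\langle P(\theta)(a+d/\sigma)\rangle\to0 .$$

*Proof.* Since $\langle|d|\rangle=O(\sigma)$, uniform approximation lets us assume that $F$ and $P$ are smooth.

The function $\psi(\theta)=\frac1q\sum_{j<q}jF(\theta+jp/q)$ satisfies $\psi(\theta+p/q)-\psi(\theta)=F-F_q$. So (6) gives $\langle F-F_q\rangle=O(\sigma)$.

For the second claim take $\psi'=P$. Then $\psi$ is $1/q$-periodic, and

$$\psi(\theta+\alpha+d)-\psi(\theta)=P(\theta)(\sigma a+d)+O(\sigma^2+d^2).$$

Apply (6) and divide by $\sigma$. ∎

Modulo $1/q$, the phase moves slowly. If its speed is $\sigma v(\theta)$, the time it spends near $\theta$ is proportional to $1/v(\theta)$. This motivates the following definition for $a\ge0$:

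$$\Lambda_a(v)=\frac{\int\big((v-a)^2/\kappa_q+g_q\big)/v}{\int1/v},\qquad\lambda(a)=\inf_v\Lambda_a(v).$$

The infimum is over positive continuous $1/q$-periodic functions. Set $\lambda(-a)=\lambda(a)$ and

$$K_{p/q}=\int_{-\infty}^{\infty}\big(\bar g-\lambda(a)\big)\,da .$$

**Lemma 3.** *Let Assumption 4 hold.*

*(i) For each $a$ there is a continuous $1/q$-periodic $P$ with $\bar P=0$ and $aP-\kappa_qP^2/4+g_q\ge\lambda(a)$.*

*(ii) We have $\lambda\le\bar g$. Moreover, $K_{p/q}>0$ if and only if $g_q$ is not constant.*

*(iii) If $\kappa_q$ is constant, then $K_{p/q}=\frac43\sqrt{\kappa_q}\int(g_q-\min g_q)^{3/2}$.*

*Proof.* (i) Replacing $(a,P)$ by $(-a,-P)$ if necessary, assume $a\ge0$. Let $\mu^*=\min(g_q+a^2/\kappa_q)$, attained at $\theta^*$. For $v=\varepsilon+1-\cos2\pi q(\theta-\theta^*)$, the normalized weight $1/v$ concentrates on $\theta^*+\mathbb Z/q$ as $\varepsilon\to0$. Hence $\lambda(a)\le\mu^*$.

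For $\mu\le\mu^*$, the equation $aP-\kappa_qP^2/4+g_q=\mu$ has the roots

$$P_\pm=2(a\pm v_\mu)/\kappa_q,\qquad v_\mu=\sqrt{a^2+\kappa_q(g_q-\mu)} .$$

Suppose first that $\int P_-\le0$ at $\mu=\mu^*$. Since $P_+\ge0$, some convex combination $P$ of the two roots has mean zero. By concavity it satisfies $aP-\kappa_qP^2/4+g_q\ge\mu^*$.

Otherwise there is $\mu<\mu^*$ with $\int P_-=0$, because this integral tends to $-\infty$ as $\mu\to-\infty$. Take $P=P_-$. Now $v_\mu>0$ and $(v_\mu-a)^2/\kappa_q+g_q=\mu-v_\mu P$, so $\Lambda_a(v_\mu)=\mu$.

In both cases we have found $P$ and $\mu$ with $aP-\kappa_qP^2/4+g_q\ge\mu\ge\lambda(a)$. In fact $\mu=\lambda(a)$. Completing the square gives $(v-a)^2/\kappa_q+g_q+vP\ge\mu$ for every $v$, and dividing by $v$ and integrating gives $\Lambda_a(v)\ge\mu$.

(ii) We have $\min g_q\le\lambda(a)\le\min g_q+a^2/\min\kappa_q$. For $a>0$, the choice $v\equiv a$ gives $\lambda(a)\le\bar g$. Both claims follow.

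(iii) Rescaling $a$ and $v$ by $\sqrt{\kappa_q}$ and adding a constant to $g_q$, we may assume $\kappa_q=1$ and $\bar g=0$. Put $t_0=-\min g_q$ and $a(t)=\int\sqrt{g_q+t}$ for $t\ge t_0$.

By the proof of (i), $a^2-\lambda(a)$ equals $t_0$ on $[0,a(t_0)]$ and equals $t$ at $a=a(t)$. Integration by parts gives

$$\int_0^{a(T)}(-\lambda)\,da=Ta(T)-\tfrac13a(T)^3-\tfrac23\int(g_q+T)^{3/2}+\tfrac23\int(g_q+t_0)^{3/2}.$$

As $T\to\infty$, we have $a(T)=T^{1/2}+O(T^{-3/2})$ and $\int(g_q+T)^{3/2}=T^{3/2}+O(T^{-1/2})$. The first three terms therefore cancel in the limit. Doubling accounts for $a<0$. ∎

**Lemma 4.** *Let Assumption 4 and (5) hold. Then $\sigma^{-2}\inf J\to\lambda(a)$. If $a\ne0$, then also $\sigma^{-2}J^{\rm cec}\to\bar g$.*

*Proof.* The derivative bounds and continuity in $\alpha$ give $G_\sigma=g(\theta)+O(|z|+|\delta|)+o(1)$. Thus moderate policies satisfy

$$\sigma^{-2}J=\langle\sigma^{-2}A+g\rangle+o(1).\tag{7}$$

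For $|\delta|\le C_1\sigma$, with $C_1$ fixed, Taylor expansion gives

$$A=\delta^\top H\delta+O(\sigma^2|z|)+o(\sigma^2),\qquad d=b^\top\delta+O(\sigma|z|)+o(\sigma).\tag{8}$$

*Nominal MPC.* Here $A=d=0$. For $a\neq0$, Lemma 2 with $F=g$ and $P=g_q-\bar g$ gives $\langle g\rangle\to\bar g$.

*Lower bound on $\inf J$.* Take $P$ from Lemma 3(i). For every $x$ and $u$,

$$\sigma^{-2}A+Pd/\sigma\ge-\kappa P^2/4-C|z|-o(1).$$

For $|\delta|>C_1\sigma$ with $C_1$ large, the left side is nonnegative by (2) and $A\ge c|\delta|^2$. For $|\delta|\le C_1\sigma$, use (8) and complete the square. By (7) and Lemma 2, moderate policies therefore satisfy

$$\sigma^{-2}J\ge\langle aP-\kappa P^2/4+g\rangle-o(1)\ge\langle aP-\kappa_qP^2/4+g_q\rangle-o(1)\ge\lambda(a)-o(1).$$

*Upper bound on $\inf J$.* Let $a\ge0$ and let $v$ be admissible in $\Lambda_a$. Use the moderate feedback

$$\delta=\sigma\,t(\theta)H(\theta)^{-1}b(\theta),\qquad t=(v-a)/\kappa_q .$$

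By (8), $\sigma^{-2}A=\kappa t^2$ and $d/\sigma=\kappa t$, up to errors whose absolute values have average $o(1)$. Lemma 2 gives $\sigma^{-2}J=\langle F\rangle+o(1)$, where $F=\kappa_qt^2+g_q$.

The function $P=(F-\Lambda_a(v))/v$ has mean zero. Using Lemma 2 again,

$$\langle F\rangle-\Lambda_a(v)=\langle P(a+\kappa_qt)\rangle=\langle P(a+d/\sigma)\rangle+o(1)\to0 .$$

Now take the infimum over $v$. For $a<0$ the same argument applies with $v$ replaced by $-v$. ∎

**Theorem 2.** *Let Assumption 4 hold, and let $\Delta_\sigma(\alpha)$ be the long-run loss of the problem with parameter $\alpha$.*

*(i) For $p/q\in I$ and $a\ne0$, we have $\sigma^{-2}\Delta_\sigma(p/q+\sigma a)\to\bar g-\lambda(a)$.*

*(ii) The integrated loss satisfies*

$$\lim_{\sigma\to0}\ \sigma^{-3}\int_I\Delta_\sigma(\alpha)\,d\alpha=\sum_{p/q\in I}K_{p/q}<\infty .$$

*The limit is positive if and only if $g_q$ is nonconstant at some $p/q\in I$.*

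*(iii) Suppose $K_{p/q}>0$ for a dense set of rationals in $I$. Let $\omega(\sigma)>0$ tend to zero, however slowly. Then, for all $\alpha$ in a dense $G_\delta$ subset of $I$,*

$$\limsup_{\sigma\to0}\frac{\Delta_\sigma(\alpha)}{\sigma^2\omega(\sigma)}=\infty .$$

*Proof.* Part (i) follows from (3) and Lemma 4.

(ii) The function $\Delta_\sigma$ is measurable, because $V^{\rm cec}_{\sigma,N}$ is continuous in $\alpha$ and $V^\star_{\sigma,N}$ is an infimum of continuous functions.

Fix an integer $Q$ and consider the windows $|\alpha-p/q|\le Q\sigma$ with $q\le Q$. For small $\sigma$ they are disjoint, and each lies inside or outside $I$. By Theorem 1, $\sigma^{-2}\Delta_\sigma$ is uniformly bounded. By (i) and bounded convergence, the contribution of the windows to $\sigma^{-3}\int_I\Delta_\sigma$ tends to

$$\sum_{p/q\in I,\ q\le Q}\ \int_{-Q}^{Q}(\bar g-\lambda(a))\,da .\tag{9}$$

Outside the windows, $\|q\alpha\|\ge Q\sigma$ for every $q\le Q$. The map $\alpha\mapsto q\alpha$ preserves Lebesgue measure on $\mathbb T$. Theorem 1 with $\nu=2$ therefore bounds the remaining contribution by

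$$C\sum_{q\le Q}q^{-2}\int_{|t|\ge Q}\frac{dt}{1+t^2}+C\sum_{q>Q}q^{-2}\int_{\mathbb R}\frac{dt}{1+t^2}\le\frac{C'}Q .$$

The same computation without windows shows that $\sigma^{-3}\int_I\Delta_\sigma$ is bounded. So (9) increases to a finite limit as $Q\to\infty$, which proves the formula. The positivity criterion is Lemma 3(ii).

(iii) Let $O_n$ be the set of $\alpha$ with $\Delta_\sigma(\alpha)>n\sigma^2\omega(\sigma)$ for some $\sigma<1/n$. If $K_{p/q}>0$, choose $a>0$ with $\lambda(a)<\bar g$. By (i), $O_n$ contains $p/q+\sigma a$ for all small $\sigma$, and hence an open interval with endpoint $p/q$. The interior of each $O_n$ is thus dense, and Baire's theorem applies. ∎

## IV. Illustration and converse

Consider a shaft that should turn by $\alpha$ revolutions per sample. The disturbance variance depends on the angle through a smooth positive function $g$. With $s=\sqrt g$ and $z$ the most recent speed error, the problem is

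$$\theta^+=\theta+u+\sigma s(\theta)w,\qquad z^+=u+\sigma s(\theta)w-\alpha,\qquad L=E=z^2 .\tag{10}$$

All variables are scalar, and $w$ satisfies Assumption 1. The nominal problem is a strictly convex quadratic program with solution $u=\alpha$. Assumptions 2–4 hold with $A=\delta^2$, $d=\delta$, $h=0$, $\kappa=1$ and $G_\sigma=g$. In particular,

$$J=\langle\delta^2+\sigma^2g(\theta)\rangle .$$

Near a rational speed, a stochastic controller can lock the phase so that the samples fall on quiet angles. Nominal MPC lets the phase drift. We first show that this effect requires no loss of regularity.

**Lemma 5.** *Let $w$ have a density $\varrho\in C^1(\mathbb R)$. There is $\varepsilon>0$ such that, if $\|g-1\|_{C^2}\le\varepsilon$, the optimal state-action value functions of (10) have second derivative at least $1$ in $u$. This holds at all states and inputs, for all stages, horizons and $\alpha$, and for $|\sigma|\le1$.*

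Thus the regularity assumption of [1] holds uniformly in the horizon.

*Proof.* The case $\sigma=0$ is immediate, and negative $\sigma$ amounts to reflecting $w$. Let $\sigma>0$. The optimal value functions are $z^2+Y_k(\theta)$, where $Y_N=0$ and, with $y=\theta+u$,

$$Y_k(\theta)=\min_yQ_k(\theta,y),\qquad Q_k=(y-\theta-\alpha)^2+\sigma^2g(\theta)+\mathbb E\,Y_{k+1}(y+\sigma s(\theta)w).$$

Put $\beta=\min(1,1/\|\varrho'\|_{L^1})$ and $B=\beta\sigma$. We prove by backward induction that $Y_k$ is smooth with $Y_k''\le B$.

If this holds for $Y_{k+1}$, periodicity gives

$$0=Y_{k+1}(\theta\pm1)-Y_{k+1}(\theta)\le\pm Y_{k+1}'(\theta)+B/2 .$$

So $|Y_{k+1}'|\le B/2$. Integrating by parts against $\varrho$ and using $s\ge1/2$,

$$\partial_y^2Q_k\ge2-\frac{B\|\varrho'\|_{L^1}}{2\sigma s}\ge1 .$$

Hence the minimizer is unique, $Y_k$ is smooth, and $Y_k''=\min_t(\partial_\theta+t\partial_y)^2Q_k$ at the minimizer. Direct differentiation gives

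$$(\partial_\theta+t\partial_y)^2Q_k\le2(1-t)^2+B(t^2+\sigma^2s'^2)+\tfrac12B\sigma|s''|+\sigma^2|g''| .$$

With $t=2/(2+B)$ this yields $Y_k''\le B-\beta^2\sigma^2/3+C\varepsilon\sigma^2$, which is at most $B$ for small $\varepsilon$. ∎

The remaining results need no density. We use (6) with $\psi=\mathrm e(m\theta)$. Since $|\mathrm e(m\alpha)-1|\ge4\|m\alpha\|$, it gives, for irrational $\alpha$ and $m\ne0$,

$$|\langle\mathrm e(m\theta)\rangle|\le C\,\frac{m^2(\langle|\delta|\rangle+\sigma^2)}{\|m\alpha\|},\tag{11}$$

with $C$ independent of $m$.

**Lemma 6.** *For problem (10), as $\sigma\to0$,*

$$\sigma^{-4}\Delta_\sigma\to\frac{\pi^2}4\sum_{m\ne0}\frac{m^2|\hat g_m|^2}{\sin^2(\pi m\alpha)}\qquad\text{if $\alpha$ is Diophantine,}$$

$$\sigma^{-2}\Delta_\sigma\to\Big(\int1/g_q\Big)^{-1}-\min g_q\qquad\text{if }\alpha=p/q .$$

*Proof.* For Diophantine $\alpha$, Fourier series give a smooth periodic $W$ with $W(\theta+\alpha)-W(\theta)=\bar g-g(\theta)$. Telescoping $W(\theta_k)$ and expanding yields

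$$J=\sigma^2\bar g+\tfrac12\sigma^4\langle g(\theta)W''(\theta+\alpha)\rangle+(1+O(\sigma^2))\langle\delta^2\rangle+\sigma^2\langle W'(\theta+\alpha)\delta\rangle+O(\sigma^5).$$

By (11) and trigonometric approximation, moderate policies satisfy $\langle F(\theta)\rangle\to\bar F$ for every continuous $F$. The second term is therefore the same for all of them, up to $o(\sigma^4)$.

The two terms containing $\delta$ vanish for nominal MPC. Their sum is at least $-\frac14\sigma^4\int W'^2+o(\sigma^4)$, and $\delta=-\frac12\sigma^2W'(\theta+\alpha)$ attains this value. Parseval's identity gives the first limit.

For $\alpha=p/q$, Lemma 4 gives $\sigma^{-2}\inf J\to\lambda(0)=\min g_q$. Let $\mu=(\int1/g_q)^{-1}$. Since $1-\mu/g_q$ has mean zero, there is a $1/q$-periodic $\psi$ with $\psi''=1-\mu/g_q$. Under nominal MPC, telescoping $\psi(\theta_k)$ gives $\frac12\sigma^2\langle g\psi''\rangle=O(\sigma^3)$. By Lemma 2, $\langle g_q-\mu\rangle=\langle g_q\psi''\rangle\to0$, and hence $\langle g\rangle\to\mu$. ∎

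We can now characterize the rotation numbers for which the fourth-order law is guaranteed.

**Theorem 3.** *For $\alpha\in\mathbb R$, the following are equivalent.*

*(a) $\alpha$ is Diophantine.*

*(b) Every problem satisfying Assumptions 1–3 with rotation number $\alpha$ has $\sup_N\Delta V_{\sigma,N}/N=O(\sigma^4)$.*

*(c) Every such problem has $\Delta_\sigma=O(\sigma^{2+\varepsilon})$ for some $\varepsilon>0$.*

*If $\alpha$ is not Diophantine, then (c) already fails for problem (10), with $g$ arbitrarily close to $1$ in $C^\infty$. It fails for every initial state and every scalar noise law satisfying Assumption 1.*

*Proof.* Corollary 1 gives (a)⇒(b), and (b)⇒(c) is immediate. For $\alpha=p/q$, take $g=1+\varepsilon_0\cos2\pi q\theta$ with small $\varepsilon_0>0$. By Lemma 6, $\sigma^{-2}\Delta_\sigma$ has a positive limit.

Let $\alpha$ be Liouville. Choose increasing integers $q_n\ge2$ for $n\ge n_0\ge3$, and put

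$$\eta_n=\|q_n\alpha\|,\qquad\varepsilon_n=\eta_n^{1/n},\qquad\sigma_n=\eta_n^{2/3}.$$

By taking each $q_n$ large enough, we can arrange that

$$\eta_n\le q_n^{-n^2},\qquad\varepsilon_{n+1}\le\varepsilon_n/n,\qquad\sum_{j<n}q_j^2/\eta_j\le\eta_n^{-1/2}.\tag{12}$$

Define

$$g(\theta)=1+\sum_{n\ge n_0}\varepsilon_n\cos2\pi q_n\theta .$$

Since $\varepsilon_n\le q_n^{-n}$, this function is smooth, and it tends to $1$ in $C^\infty$ as $n_0\to\infty$. We may assume $1/2\le g\le2$. Take $\sigma=\sigma_n$ and let $n\to\infty$.

*Only the $n$-th mode matters.* Consider any policy with $\langle|\delta|\rangle\le3\eta_n$. By (11) and (12), the earlier modes contribute $O(\eta_n^{1/2})=o(\varepsilon_n)$ to $\langle g\rangle$. The later modes contribute at most $2\varepsilon_n/n$ in absolute value. Therefore

$$\langle g\rangle=1+\varepsilon_n\langle\cos2\pi q_n\theta\rangle+o(\varepsilon_n).\tag{13}$$

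*Nominal MPC averages this mode out.* With $\delta=0$, (11) gives $|\langle\cos2\pi q_n\theta\rangle|\le Cq_n^2\eta_n^{1/3}\to0$. So $J^{\rm cec}=\sigma^2(1+o(\varepsilon_n))$.

*A weak feedback locks onto its minima.* Let $[t]\in(-\frac12,\frac12]$ be the representative of $t$ modulo $1$. Put

$$\zeta=[q_n\theta-\tfrac12],\qquad\delta=-\frac{[q_n\alpha]+\sigma\zeta}{q_n}.$$

Then $\zeta^+=[(1-\sigma)\zeta+q_n\sigma s(\theta)w]$. Since $|[t]|\le|t|$,

$$\mathbb E_w(\zeta^+)^2\le(1-\sigma)\zeta^2+2q_n^2\sigma^2 .$$

Summing over $N\ge\sigma^{-3}$ steps gives $\langle\zeta^2\rangle\le3q_n^2\sigma\to0$. Consequently $\langle\cos2\pi q_n\theta\rangle=-\langle\cos2\pi\zeta\rangle\to-1$.

Since $\eta_n^2=\sigma^3$, the control cost satisfies

$$\langle\delta^2\rangle\le2\eta_n^2+6\sigma^3=8\sigma^3=o(\sigma^2\varepsilon_n).$$

In particular $\langle|\delta|\rangle\le3\eta_n$, so (13) applies and $J=\sigma^2(1-\varepsilon_n+o(\varepsilon_n))$.

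Comparing the two policies in (3),

$$\Delta_{\sigma_n}\ge(1-o(1))\,\sigma_n^2\varepsilon_n=(1-o(1))\,\sigma_n^{2+3/(2n)} .$$

This rules out $O(\sigma^{2+\varepsilon})$ for every $\varepsilon>0$. ∎

In Theorem 3 the plant is adapted to $\alpha$. All regimes also occur for one fixed analytic plant. Take (10) with

$$g(\theta)=\frac{1-\xi^2}{1-2\xi\cos2\pi\theta+\xi^2}=\sum_{m\in\mathbb Z}\xi^{|m|}\mathrm e(m\theta),\qquad0<\xi<1 .$$

Every $g_q$ is nonconstant. Lemma 3, Lemma 6 and Theorem 2 give the following, where $\phi$ is Euler's totient function.

| Reference speed $\alpha$ | Long-run loss per step |
|---|---|
| Diophantine (almost every $\alpha$) | $\sim\ \sigma^4\,\dfrac{\pi^2}{2}\displaystyle\sum_{m\ge1}\dfrac{m^2\xi^{2m}}{\sin^2(\pi m\alpha)}$ |
| Rational, $\alpha=p/q$ | $\sim\ \sigma^2\Big(\dfrac{1-\xi^{2q}}{1+\xi^{2q}}-\dfrac{1-\xi^q}{1+\xi^q}\Big)$ |
| In a dense $G_\delta$ set | not $O(\sigma^{2+\varepsilon})$ for any $\varepsilon>0$ |
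| Averaged over $[0,1]$ | $\sim\ \sigma^3\,\dfrac43\displaystyle\sum_{q\ge1}\phi(q)\int(g_q-\min g_q)^{3/2}$ |

The last row uses that the loss in (10) is $1$-periodic in $\alpha$. For small $\xi$ and noise with a $C^1$ density, Lemma 5 applies in every row.

## V. Conclusions

For smooth problems in cyclic operation, as specified by Assumptions 1–3, the fourth-order law of [1] extends to a guaranteed horizon-uniform bound per step exactly at the Diophantine rotation numbers. At every other rotation number no order above two can be guaranteed, even with a convex nominal problem and uniformly nondegenerate minimizers. The exceptional rotation numbers have measure zero, yet in a family satisfying Assumption 4 a single nontrivial resonance makes the mean loss of third order. On long horizons, phase locking thus lets an uncertainty-aware controller gain more than order $\sigma^4$ per step with small noise and no constraints.
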